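# The Computational Cost of Covariate Drift in Label-Free Factuality Control, Assuming Sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

CoFact (Hu et al., 2026) controls the long-run hallucination rate of a language model on drifting prompts, using a labeled calibration set and no test labels. Its error bound grows with the drift rate $V_T/T$ and hides constants exponential in the norm of its $d$-dimensional log-linear density ratio model. We ask how far both features can be improved by an efficient method.

Assuming that sparse learning parity with noise (LPN) is hard, we prove a lower bound for every $\gamma>0$, every target level at most $1/4$, and every variation budget $V_T\ge1$. Any polynomial-time filter with polynomially many samples misses the target by $\Omega(\min\{1,\sqrt{d^{1-\gamma}V_T/T}\})$ on some instance. This holds even for piecewise constant drift, fixed in advance, with density ratios bounded above and below by constants. With unlimited computation, no drift term is needed.

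We also give a polynomial-time filter with drift term $\sqrt{dV_T/T}$ and only polynomial dependence on the model bounds. Provided the target level is attainable, its bound covers both the hallucination gap and the claims lost relative to a per-round threshold oracle. Under sparse LPN, the optimal drift exponent for efficient filters with polynomial constants is therefore exactly $1/2$.

## 1 Introduction

Conformal factuality methods split a model's response into claims and delete those with low scores, so that a false claim survives with probability at most $\alpha$ (Mohri & Hashimoto, 2024). In deployment, the prompt distribution drifts and the responses go unlabeled. Hu et al. (2026) address this setting with CoFact, which tracks a log-linear density ratio online and reweights a fixed calibration set.

Their bound on the gap between the average hallucination rate and $\alpha$ has two costs. The first is a power of $V_T/T$, where $V_T$ is the total variation of the prompt distribution over $T$ rounds. Their Theorem 1 states the exponent $2/3$, while its proof, through their Lemma 10, gives $1/3$. The second is a hidden dependence on $e^{SR}$, where $S$ and $R$ bound the Euclidean norms of the parameter and the features. This factor can be enormous even when the density ratios are moderate. We therefore ask:

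> *How small can the drift term be if the running time and the constants must both be polynomial?*

A lower bound faces two obstacles. (1) It cannot be information-theoretic, because an exponential-time filter needs no drift term. (2) Slow drift gives the filter many prompts from the same distribution. Standard hard mixtures of product distributions reveal their secret once samples from the same component can be paired. We overcome this by secret-sharing the hard function across the features, so that a long stationary stretch can still be simulated from independent noisy parities.

Our contributions are the following.

- **Computational lower bound.** Under sparse LPN, efficient filters with polynomially many samples incur a gap of order $\min\{1,\sqrt{d^{1-\gamma}V_T/T}\}$ in the worst case (Theorem 1). A filter that avoids excess hallucination instead loses the same order in retained claims.
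- **Matching efficient filter.** Under CoFact's model and an attainable target, we obtain the exponent $1/2$ with polynomial constants, without knowing $V_T$ (Theorem 2).
- **Limit on improving CoFact.** Consider three properties: polynomial time, polynomial constants, and a drift exponent above $1/2$. Any two are achievable in CoFact's model. Under sparse LPN, all three together are not (Corollary 1).

## 2 Related Work

**Conformal Prediction under Shift.** Tibshirani et al. (2019) treat a known static shift, and Wang & Goel (2026) and Pournaderi (2026) analyze estimated static weights. Adaptive conformal inference (Gibbs & Candès, 2021) handles drift through label feedback. The online lower bounds of Liang et al. (2026) and Gui et al. (2026) are statistical and concern that labeled setting. The closest work to ours is CoFact, which builds on the online density ratio estimator of Zhang et al. (2023).

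Our upper bounds reuse several known ideas. A multiaccurate predictor is valid under a whole class of shifts (Kim et al., 2022), and Gibbs et al. (2025) give a conformal counterpart, including for kernel classes. We fit such predictors by no-regret dynamics (Haghtalab et al., 2023), test them on their own decisions (Gopalan et al., 2023), and control the error with a virtual queue (Neely, 2010). Cancelling the first-order error of an estimated ratio is familiar from calibrated doubly robust estimation (Tan, 2020).

**Computational Hardness.** Kalai & Kanade (2021) give evidence of hardness for selective classification under arbitrary static shift. Ma et al. (2026) prove a low-degree lower bound for drifting halfspaces with labels. Encoding hard functions in mixtures of product distributions goes back to Feldman et al. (2008). Daniely (2016) and Daniely & Vardi (2021) derive hardness of learning from random local constraints. Additive sharing and masking are standard in cryptography (e.g., Feige et al., 1994). The new step here is to use them to make a log-linear family hard under slow drift.

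## 3 Preliminaries

**Factuality Filtering.** A covariate $Z$ consists of a prompt, a response, and a nonempty list of claims with nonnegative scores. We call $Z$ a prompt for short. A threshold $\tau$ keeps the claims with score at least $\tau$. Fix a set $\mathcal T$ of $M$ thresholds containing $0$ and $\infty$. Let $\mathrm{ret}(z,\tau)$ be the fraction of claims kept. Let $e(\tau)$ indicate that a false claim is kept, and put $h(z,\tau)=\mathbb E[e(\tau)\mid Z=z]$.

**Sparse LPN.** A secret is a tuple $x=(x_1,\dots,x_k)$ of functions $x_a:[m]\to\{\pm1\}$. For $i\in[m]^k$, write $\chi_x(i)=\prod_a x_a(i_a)$. A *planted equation* is a pair $(i,\tilde s)$ with $i$ uniform, $\tilde s\in\{\pm1\}$, and $\mathbb E[\tilde s\mid i]=\kappa\chi_x(i)$. In a *null equation*, $\tilde s$ is an independent uniform sign.

## 4 Methodology

We first define the problem, then construct the hard instances, and finally describe the efficient filter.

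### 4.1 Problem Setup

A filter receives $n\ge2$ labeled i.i.d. examples from $\mathcal D_0$. In round $t\le T$, it sees an independent $Z_t\sim\mathcal D_t$ and releases a subset of the claims. It never sees test labels. The distributions are fixed in advance. We write $\mathbb E_t$ for expectation under $\mathcal D_t$, and $V_T=\sum_{t=2}^T\|\mathcal D_t-\mathcal D_{t-1}\|_1$.

**Assumption 1 (Covariate Shift).** The law of the labels given $Z$ is the same for all $t\ge0$, and $r_t=d\mathcal D_t/d\mathcal D_0\le B$.

**Assumption 2 (Log-Linear Ratios).** For a known feature map $\phi$ into $\mathbb R^d$ and some $b\ge1$,
$$r_t=\exp(\theta_t^\top\phi),\qquad \theta_t\in\Theta=\{\theta:\|\theta\|_p\le b\},\qquad \|\phi(z)\|_{p^*}\le1,$$
where $(p,p^*)$ is $(2,2)$ or $(\infty,1)$.

After rescaling, $p=2$ is CoFact's model with $b=SR$. An instance with $p=\infty$ and bound $b$ also belongs to CoFact's model, with bound $b\sqrt d$.

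**Assumption 3 (Attainable Target).** $\mathbb E_t h(Z,0)\ge\alpha$ for all $t\ge1$.

Deleting claims cannot create errors, so a two-sided guarantee needs such a condition. Hu et al. use it implicitly when they take their oracle's error to equal $\alpha$.

**Objective.** Let $\mathrm{err}_t$ indicate that a false claim is released in round $t$, and let $\mathrm{ret}_t$ be the fraction of claims released. The oracle value $\mathrm{ret}^*_t$ is the largest expected retention under $\mathcal D_t$ of a random threshold in $\mathcal T$, independent of $Z$, whose error probability is at most $\alpha$. Define
$$\mathrm{Exc}=\frac1T\sum_t\mathrm{err}_t-\alpha,\qquad \mathrm{Gap}=|\mathrm{Exc}|,\qquad \mathrm{Short}=\frac1T\sum_t(\mathrm{ret}_t^*-\mathrm{ret}_t).$$
Gap is the quantity bounded by CoFact. A filter is *efficient* if it runs in time polynomial in $n,T,d,M,B,b$ and the length of a prompt. It may be randomized. We suppress negligible rounding errors.

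### 4.2 The Hard Instances

The construction has integer parameters $k,J,m,Q,L$ and a mass $\varepsilon\le1/2$, all chosen in Appendix B.2. Let $\alpha\le1/4$ and $\rho=2^{-1/(kJ)}$. Fix a secret $x$ and a sign $y$.

**Prompts and labels.** Every response has one claim, and $\mathcal T=\{0,1,\infty\}$.

- There is one *easy* prompt. Its claim has score $1$ and is false with probability $\alpha$.
- A *hard* prompt is a triple $(q,i,u)\in[Q]\times[m]^k\times[m]^J$, with *bucket* $q$ and *tags* $u_1,\dots,u_J$. Its claim has score $0$ and is false with probability $1/2+\chi_x(i)/4$.

Under $\mathcal D_0$, the prompt is easy with probability $1-\varepsilon$ and is otherwise a uniform hard prompt.

**Keys.** A key is built from the following independent draws.

- *Shares.* For each $a\in[k]$ and $v\in[m]$, draw signs $(x_{a,j}(v))_{j\le J}$ uniformly subject to having product $x_a(v)$. For $a=1$, use the product $y\,x_1(v)$ instead.
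- *Masks.* For each $j\in[J]$ and $v\in[m]$, draw signs $(\omega_{a,j}(v))_{a\le k}$ uniformly subject to having product $1$.

The key assigns to $(i,u)$ the $k\times J$ sign array $\sigma_{a,j}=x_{a,j}(i_a)\,\omega_{a,j}(u_j)$, which satisfies
$$\prod_{a,j}\sigma_{a,j}=y\,\chi_x(i).\tag{1}$$
It defines a distribution on $(i,u)$ with probabilities proportional to
$$\prod_{a,j}(1+\rho\,\sigma_{a,j}).\tag{2}$$

**Drift.** Split the rounds into blocks of length $L$, the last possibly shorter. A *cell* is a block paired with a bucket. Before the first round, draw an independent key for every cell. Under $\mathcal D_t$, the prompt is easy with probability $1-\varepsilon$. Otherwise $q$ is uniform and $(i,u)$ follows (2) for the current cell.

By (1), the stream favors prompts with $\chi_x(i)=y$. Hard claims are false about $5/8$ of the time when $y=1$ and about $3/8$ of the time when $y=-1$. We will show that an efficient filter cannot respond to this difference.

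### 4.3 The Efficient Filter

Split the calibration set into two halves. To simplify notation, let each have size $n$, which affects only constants.

**Step 1: Track the ratio.** Let $\Phi$ be the twice continuously differentiable function with $\Phi(\eta)=e^\eta$ for $\eta\le\log B$ and $\Phi''(\eta)=\min\{e^\eta,B\}$. Let $\hat{\mathbb E}$ average over the first half, and define the convex loss
$$\ell_t(\theta)=\hat{\mathbb E}\,\Phi(\theta^\top\phi)-\theta^\top\phi(Z_t).$$
For each window length $L\in\{1,2,4,\dots\}$ with $L\le2T$, let $\hat\theta_{t,L}$ minimize $L^{-1}\sum_{s=t-L}^{t-1}\ell_s$ over $\Theta$ to within $1/T$. For $t\le L$, set $\hat\theta_{t,L}=0$. Let $\hat\theta_t$ be the exponentially weighted average of these experts under the losses $\ell_t$. Put $\hat\eta_t=\hat\theta_t^\top\phi$.

**Step 2: Fit a surrogate for the missing labels.** On the second half, run the procedure Fit of Appendix A with a penalty $\bar\lambda_t$. It returns predictors $g_1,\dots,g_n$ of $h$ and decision rules
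$$\pi_{j,\star}(z)=\operatorname*{argmax}_{\tau\in\mathcal T}\{\mathrm{ret}(z,\tau)-\bar\lambda_t\,g_j(z,\tau)\},\tag{3}$$
with ties broken toward the smallest threshold. Fit tests the residuals $h-g_j$ against the functions
$$c_0\,\Phi'(\hat\eta_t)+\Phi''(\hat\eta_t)\,\Delta^\top\phi,\qquad |c_0|\le1,\quad\Delta\in2\Theta.\tag{4}$$
This class contains the linearization of $r_t$ at $\hat\theta_t$, so only the second-order tracking error remains.

**Step 3: Filter and update.** Draw $j\in[n]$ uniformly and apply the threshold $\tau_t=\pi_{j,\star}(Z_t)$. Put $\hat e_t=g_j(Z_t,\tau_t)$. Starting from $\lambda_1=0$, the penalties are defined by
$$\lambda_{t+1}=\lambda_t+(\hat e_t-\alpha)/\sqrt T,\qquad \bar\lambda_t=\lceil\sqrt T\,\lambda_t^+\rceil/\sqrt T,\tag{5}$$
where $\lambda^+=\max\{\lambda,0\}$.

## 5 Theoretical Guarantees

Only the lower bound and its corollary use the next assumption.

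**Assumption 4 (Sparse LPN).** For every $c_1>0$ there is a $k$ with the following property. For every constant $\kappa\in(0,1)$, every polynomial-size circuit family, and all large $m$, the circuit distinguishes $m^{c_1}$ independent planted equations with a common uniform secret from $m^{c_1}$ null equations with advantage at most $1/2$.

This is the standard noisy $k$-XOR assumption with polynomially many equations (Feige, 2002; Alekhnovich, 2003). Kothari et al. (2017) and Bangachev et al. (2024) discuss the evidence for it. Our $k$-partite form follows from the usual form on $km$ variables, by keeping the constant fraction of equations with one variable in each part.

**Theorem 1 (Lower Bound).** *Suppose Assumption 4 holds. Fix $\alpha\in(0,1/4]$, $\gamma\in(0,1)$ and $c\ge1$. There is a constant $b_0=b_0(\gamma,c)$ such that the following holds for every efficient filter, all large $d$, all $n,T\le d^c$, and all $V\ge1$. Put*
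$$\varepsilon=\tfrac12\min\Big\{1,\sqrt{d^{1-\gamma}V/T}\Big\}.$$
*Among the instances satisfying Assumptions 1–3 with $p=\infty$, $b=b_0$, $B=e^{b_0}$, $M=3$ and $V_T\le V$,*

*(a) some instance has $|\mathbb E\,\mathrm{Exc}|\ge\alpha\varepsilon/5$;*

*(b) some instance has $\max\{\mathbb E\,\mathrm{Exc},\,\mathbb E\,\mathrm{Short}\}\ge\alpha\varepsilon/5$.*

*This remains true if the filter knows $V$ and the prompt distribution under $\mathcal D_0$, and sees all $T$ prompts before acting.*

**Corollary 1.** *Suppose Assumption 4 holds and $\alpha\le1/4$. Fix $A,\zeta>0$ and $a>1/2$. No efficient filter guarantees*
$$\mathbb E\,\mathrm{Gap}\le\tilde{\mathcal O}\Big((dBb)^A\big\{(V_T/T)^a+n^{-\zeta}+T^{-\zeta}\big\}\Big)$$
*under Assumptions 1–3 with $p=2$. Here $\tilde{\mathcal O}$ hides only fixed constants and polylogarithmic factors.*

In what follows, $\delta\in(0,1/2]$, $\iota=\log(MT/\delta)$, and $C$ depends only on $\alpha$.

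**Theorem 2 (Upper Bound).** *Under Assumptions 1–3, the filter of Section 4.3 is efficient and, with probability at least $1-\delta$,*
$$\max\{\mathrm{Gap},\mathrm{Short}\}\le C\left(b^2\sqrt{\frac{d(1+V_T)+\iota}{T}}+Bb^3\sqrt{\frac{d+\iota}{n}}\right).\tag{6}$$

On the instances of Theorem 1 with $n\ge T$, the two bounds match up to a factor $O(d^{\gamma/2})$. They also locate the fastest tolerable drift at about $1/d$ per round. For constant $B$ and $b$, the bound (6) vanishes when $V_T/T=o(1/d)$ and $n,T\gg d+\iota$. A budget of $d^{-1+\gamma}$ per round forces a gap of $\alpha/10$ for any polynomial $n$ and $T\ge d$, with $b_0$ depending on the polynomial.

The next statement identifies the obstacle as computational. It is a benchmark in the spirit of Kim et al. (2022) and Gibbs et al. (2025), and we do not claim its principle as new.

**Proposition 1.** *Under Assumptions 1–3, each of the following bounds on $\max\{\mathrm{Gap},\mathrm{Short}\}$ is achievable with probability at least $1-\delta$, for every $V_T$:*

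*(i) $C\big(B\sqrt{(d\log(3bn)+\iota)/n}+\sqrt{\iota/T}\big)$, with a running time containing a factor $(bn)^{O(d)}$;*

*(ii) $C\big(e^{b^2/2}\sqrt{\iota/n}+\sqrt{\iota/T}\big)$, by an efficient filter, when $p=2$.*

## 6 Conclusion

In CoFact's model, the drift term can be removed by paying exponentially in either running time or constants. Under sparse LPN, it cannot be removed while both stay polynomial. The optimal exponent is then $1/2$, between the $1/3$ that CoFact's proof yields and the $2/3$ that its theorem states. Appendix C discusses the scope of these results.

## A Omitted Algorithm Details

**Learners.** A *$(G,\mathfrak R)$-learner for $f^\circ$*, where $|f^\circ|\le G$, is a deterministic online algorithm. At step $j$, it outputs a function $f_j$ with $|f_j|\le G$ and then receives $(z_j,\zeta_j)$ with $|\zeta_j|\le1$. On every sequence, it guarantees
$$\sum_{j\le n}f_j(z_j)\zeta_j\ge\Big|\sum_{j\le n}f^\circ(z_j)\zeta_j\Big|-\mathfrak R.$$
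It need not know $f^\circ$.

**The procedure Fit$(\mathcal A,\lambda)$.** The vector $e=(e(\tau))_{\tau\in\mathcal T}$ is binary and nonincreasing, with $e(\infty)=0$. Let $\mathcal E$ be the set of the $M$ such vectors. Then $h(z,\cdot)$ lies in the convex hull of $\mathcal E$.

Write the second calibration half as $(Z'_j,e_j)_{j\le n}$. Keep one copy of the learner $\mathcal A$ for each $o\in\mathcal T\cup\{\star\}$, and run exponential weights over these copies. For $j=1,\dots,n$:

1. For each $z$, let $g_j(z,\cdot)$ be the average of $\mathcal E$ under exponential weights, where $e\in\mathcal E$ has past gains $\langle F_1(z),e\rangle,\dots,\langle F_{j-1}(z),e\rangle$.
2. Define $\pi_{j,\star}$ by (3) with penalty $\lambda$. Set $\pi_{j,\tau}\equiv\tau$ for $\tau\in\mathcal T$.
3. Let $f_{j,o}$ and $w_{j,o}$ be the output and normalized weight of copy $o$. With $\mathbf 1_\tau$ a coordinate vector, set
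$$F_j(z)=\sum_o w_{j,o}\,f_{j,o}(z)\,\mathbf 1_{\pi_{j,o}(z)}.$$
4. Let $\zeta_{j,o}$ be coordinate $\pi_{j,o}(Z'_j)$ of $e_j-g_j(Z'_j,\cdot)$. Send $(Z'_j,\zeta_{j,o})$ to copy $o$, and credit that copy with gain $f_{j,o}(Z'_j)\zeta_{j,o}$.

To evaluate $g_j$ at a given prompt, run steps 1–3 at that prompt using the stored outputs and weights.

In round $t$, the filter calls Fit$(\mathcal A_t,\bar\lambda_t)$. For Theorem 2, $\mathcal A_t$ is projected online gradient ascent over the class (4), run separately on $c_0$ and $\Delta$.

## B Theorems and Proofs

### B.1 Useful Facts

We use the following standard results (Cesa-Bianchi & Lugosi, 2006; Zinkevich, 2003; Boucheron et al., 2013).

- **Exponential weights.** With $K$ experts, $n$ steps, gains in $[-G,G]$, and the usual learning rate, the regret is at most $CG\sqrt{n\log K}$.
- **Online gradient ascent.** On a closed convex subset of a Hilbert space with diameter $\Lambda$, and linear gains of norm at most $G$, the regret is at most $C\Lambda G\sqrt n$.
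- **Azuma and McDiarmid.** With probability at least $1-\delta$, all partial sums of $n$ martingale differences bounded by $G$ have magnitude at most $CG\sqrt{n\log(2/\delta)}$. The same bound holds for the deviation from its mean of a function of $n$ independent variables with bounded differences $G$.
- **Symmetrization and contraction.** If $\Phi$ is $\Lambda$-Lipschitz on $[-b,b]$ and $\|\phi\|_2\le1$, then $\mathbb E\sup_{\Theta}|(\hat{\mathbb E}-\mathbb E_0)\Phi(\theta^\top\phi)|\le4\Lambda\sup_\Theta\|\theta\|_2/\sqrt n$.

### B.2 Proof of Theorem 1

**Parameters.** Let $c'=\lceil3c/\gamma\rceil\ge4$ and $J=6c'$. Take $k$ from Assumption 4 with $c_1=5c'$. Set
$$m=\lceil d^{\gamma/3}\rceil,\qquad Q=\lceil d^{1-\gamma}\rceil,\qquad L=\lceil Q/\varepsilon\rceil,\qquad N=\lfloor m^{1/4}\rfloor.$$
Then $n,T,Q,N\le m^{c'}$ and $\varepsilon\ge m^{-c'/2}/2$. All asymptotics are as $d\to\infty$, uniformly in $n,T,V,x,y$.

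**The instances are admissible.** Index the features by $[Q]\times[k]\times[J]\times[m]^2$. For large $d$ there are at most $d$ indices, and we pad with zeros. The easy prompt has $\phi=0$. A hard prompt has the value $1/(kJ)$ at its $kJ$ coordinates $(q,a,j,i_a,u_j)$, and zero elsewhere.

Fix a block. Let $C_q\in[(1-\rho)^{kJ},(1+\rho)^{kJ}]$ be the uniform average of (2) for bucket $q$. The density ratio equals $\exp(\theta^\top\phi)$, where
$$\theta_{(q,a,j,v,v')}=kJ\log\big(1+\rho\,x_{a,j}(v)\,\omega_{a,j}(v')\big)-\log C_q$$
uses that cell's key. Thus Assumptions 1 and 2 hold with $b_0=kJ\log\frac{1+\rho}{1-\rho}$ and $B=e^{b_0}$. Every claim is false with probability at least $\alpha$, so Assumption 3 holds.

There are at most $T/L$ changes of distribution, each of size at most $2\varepsilon$. Hence $V_T\le2T\varepsilon^2/Q\le V$ for every choice of keys.

**An auxiliary experiment.** We track the vector
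$$Y=\frac1T\Big(\sum_t\mathrm{err}_t,\ \sum_t\mathrm{ret}_t,\ \#\{t:Z_t\text{ is hard and its claim is false}\}\Big).$$
The experiment takes $y$ and a source of independent pairs $(i,s)$ with $i$ uniform. The *$x$-source* has $s=\chi_x(i)$. The *ideal source* has an independent uniform sign $s$.

1. Generate calibration examples as under $\mathcal D_0$. For a hard example, take a fresh pair $(i,s)$ and make the claim false with probability $1/2+s/4$.
2. For each cell, form $N$ *proposals* from fresh pairs $(i^l,s^l)$ and uniform tags $u^l$. Let $j^*$ be the first column $j$ in which $u_j^1,\dots,u_j^N$ are distinct. Abort if there is none.
3. In each cell and each column $j\ne j^*$, draw independent uniform shares, draw masks as in a key, and compute $\sigma^l_{a,j}$ from them. Draw $\sigma^l_{a,j^*}$ independently and uniformly for $a<k$. Choose $\sigma^l_{k,j^*}$ so that $\prod_{a,j}\sigma^l_{a,j}=ys^l$.
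4. Accept proposal $l$ with probability $\prod_{a,j}\frac{1+\rho\sigma^l_{a,j}}2$. Using an independent coin, make its claim false with probability $1/2+s^l/4$.
5. In each round, present the easy prompt with probability $1-\varepsilon$, with its usual label law. Otherwise choose a uniform bucket and present the next unused accepted proposal of that cell. Abort if none remains.

Run the filter on the completed stream and output $Y$. On an abort, output $0$.

**Lemma 1.** *Under either source, the abort probability is $o(\varepsilon)$. Under the $x$-source, $\mathbb EY$ is within $o(\varepsilon)$ of its value on the instance of Section 4.2, averaged over keys.*

*Proof.* The columns of tags are independent, and each contains a repetition with probability at most $N^2/m$. So step 2 aborts with probability at most $QTm^{-J/2}\le m^{-c'}=o(\varepsilon)$.

The number of visits to a cell is binomial with mean at most $L\varepsilon/Q\le2$. Given the sign arrays, proposals are accepted independently, each with probability at least the constant $p_0=((1-\rho)/2)^{kJ}$. By Chernoff bounds, a cell has at most $p_0N/2$ visits and at least $p_0N/2$ acceptances, except with probability $e^{-\Omega(N)}$. So step 5 aborts with probability at most $QTe^{-\Omega(N)}=o(\varepsilon)$.

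The real stream can be generated by rejection sampling from (2), with unlimited proposals in each cell. Condition on the first $N$ proposals, which are independent of the key, and suppose that $j^*$ exists. The shares outside column $j^*$ are independent uniform signs. In column $j^*$, different proposals use independent mask vectors. The first $k-1$ entries of that column are therefore uniform, independently across proposals and of the other columns. The last entry is determined by (1).

This is exactly the law in step 3. Hence the two processes can be coupled to agree unless the experiment aborts. ∎

**Lemma 2.** *Under the ideal source, there are $\mu,\nu\ge0$, not depending on $y$, such that*
$$\mathbb EY=\Big(\alpha(1-\varepsilon-\nu)+\mu\big(\tfrac12+\tfrac y8\big),\ \ 1-\varepsilon-\nu+\mu,\ \ \varepsilon\big(\tfrac12+\tfrac y8\big)\Big)+o(\varepsilon).\tag{7}$$

*Proof.* Let $\mathcal G$ consist of the calibration data, all $(i^l,u^l)$, the acceptance bits, the types and buckets of the rounds, and the filter's coins. It determines whether the experiment aborts and all of the filter's decisions. Its law does not depend on $y$, because the signs $ys^l$ are independent and uniform.

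Let $\mu$ be the expected fraction of rounds in which a hard claim is released. Let $\nu$ be the expected fraction in which an easy claim is withheld. Both fractions count as zero on an abort.

Call a cell *clean* if its tags are distinct in every column and $i_1^1,\dots,i_1^N$ are distinct. A cell is clean with probability at least $1-(J+1)N^2/m=1-o(1)$, independently of the types and buckets of the rounds. Hard rounds in unclean cells therefore make up an expected fraction $o(\varepsilon)$.

Given the indices and tags of a clean cell, all its signs $\sigma^l_{a,j}$ are independent and uniform. To see this for $j\ne j^*$, fix the shares with $a\ge2$. Column $j$ of proposal $l$ is then a bijective function of
$$x_{1,j}(i_1^l),\ \omega_{2,j}(u_j^l),\ \dots,\ \omega_{k,j}(u_j^l).$$
These are independent uniform signs used by no other proposal. In column $j^*$, the fresh sign $s^l$ makes the last entry uniform.

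Conditioning on the acceptance of proposal $l$ thus makes its $kJ$ signs independent with mean $\rho$. The rest of $\mathcal G$ gives no further information about them. Hence
$$\mathbb E[ys^l\mid\mathcal G]=\rho^{kJ}=\tfrac12,$$
and its claim is false with conditional probability $1/2+y/8$. An easy claim is false with conditional probability $\alpha$. Summing over rounds and using the abort bound gives (7). ∎

**Lemma 3.** *For all large $d$, there is a secret $x$ such that, for both values of $y$, each coordinate of $\mathbb EY$ differs by at most $\alpha\varepsilon/200$ between the $x$-source and the ideal source.*

*Proof.* Each sign $s$ affects the output through a single random draw. This draw is the label of a calibration example, or the acceptance bit and label of a proposal. Given the indices, the tags, and the array entries other than $\sigma^l_{k,j^*}$, the draw has a known law $P_s$.

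Changing $s$ multiplies the probability of either acceptance outcome by at most $2/(1-\rho)$. It multiplies the probability of either label by at most $3$. So $P_s\le\Gamma P_{-s}$ with $\Gamma=6/(1-\rho)$.

Put $\kappa=(\Gamma-1)/(\Gamma+1)$. Then $|P_+-P_-|\le\kappa(P_++P_-)$ pointwise, so
$$P'_{\tilde s}=\frac{P_++P_-}{2}+\frac{\tilde s}{\kappa}\cdot\frac{P_+-P_-}{2}$$
is a probability distribution for $\tilde s=\pm1$. This is the randomized-response decomposition of Kairouz et al. (2015).

Run the experiment on LPN equations $(i,\tilde s)$, drawing from $P'_{\tilde s}$ in place of $P_s$. Planted equations give the law $P_{\chi_x(i)}$ and so reproduce the $x$-source exactly. Null equations give $(P_++P_-)/2$ and so reproduce the ideal source exactly. One run uses at most $n+NQT\le2m^{3c'}$ equations.

Suppose the lemma fails for infinitely many $d$, each with some choice of $n,T,V$. Hard-wire these parameters and the ideal means into a circuit. It runs the experiment $\lceil m/\varepsilon^2\rceil$ times for each $y$. It answers "planted" if some empirical mean differs from its ideal value by more than $\alpha\varepsilon/400$.

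By Chebyshev's inequality, the circuit errs with probability $O(1/m)$, both on null equations and on planted equations with any secret. It has polynomial size and uses at most $20m^{4c'+1}\le m^{5c'}$ equations. Fixing its best coins contradicts Assumption 4. ∎

**Completing the proof.** Fix $x$ from Lemma 3. By Lemmas 1–3, for large $d$, the real means averaged over keys differ from the main term of (7) by at most $\xi=\alpha\varepsilon/100$ in each coordinate. Write $\mathrm{Exc}_\pm$ and $\mathrm{Short}_\pm$ for the means when $y=\pm1$. Then
$$\big|\mathrm{Exc}_++\alpha(\varepsilon+\nu)-\tfrac58\mu\big|\le\xi,\qquad \big|\mathrm{Exc}_-+\alpha(\varepsilon+\nu)-\tfrac38\mu\big|\le\xi.$$

*Part (a).* Eliminating $\mu$ gives $3\,\mathrm{Exc}_+-5\,\mathrm{Exc}_-\ge2\alpha\varepsilon-8\xi$. Hence $\max_\pm|\mathrm{Exc}_\pm|\ge\alpha\varepsilon/4-\xi\ge\alpha\varepsilon/5$.

*Part (b).* Let $\bar h_t\ge\alpha$ be the probability that a hard claim is false under $\mathcal D_t$. Use threshold $0$ with probability $\alpha/\bar h_t$, and threshold $1$ otherwise. This rule has error probability exactly $\alpha$, so
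$$\mathrm{ret}_t^*\ge1-\varepsilon+\alpha\varepsilon/\bar h_t.$$
For $y=-1$, the third coordinate of (7) shows that the average of $\bar h_t$ over rounds and keys is at most $3/8+\xi/\varepsilon\le2/5$. Jensen's inequality gives $\mathrm{Short}_-\ge\frac52\alpha\varepsilon+\nu-\mu-\xi$. Therefore
$$\mathrm{Short}_-+\tfrac85\mathrm{Exc}_+\ge\tfrac9{10}\alpha\varepsilon+\big(1-\tfrac85\alpha\big)\nu-\tfrac{13}5\xi\ge\tfrac45\alpha\varepsilon.$$
So one of $\mathrm{Short}_-$ and $\mathrm{Exc}_+$ is at least $4\alpha\varepsilon/13\ge\alpha\varepsilon/5$.

In both parts, some fixed choice of keys attains the averaged bound. The argument allowed the filter to see the whole stream. The prompt distribution under $\mathcal D_0$ does not depend on $x$ or $y$, so it may be given to the filter as well. ∎

### B.3 Proof of Corollary 1

Choose an integer $s$ with $(a-1/2)s>2A$, and then an integer $c\ge s$ with $\zeta c>2A+s/2$. Apply Theorem 1(a) with $\gamma=1/2$, $n=T=d^c$ and $V=d^{c-s}$. It gives $\mathbb E\,\mathrm{Gap}\ge\alpha d^{-s/2}/10$.

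These instances satisfy Assumption 2 with $p=2$ and $b=b_0\sqrt d$, so $(dBb)^A\le d^{2A}$ for large $d$. The proposed guarantee would be $\tilde{\mathcal O}(d^{2A-as}+d^{2A-\zeta c})=o(d^{-s/2})$, a contradiction. ∎

### B.4 Proof of Theorem 2

We bound the tracking error, then the surrogate error, and then combine them through the update (5). Put $\eta_t=\theta_t^\top\phi$.

**Lemma 4.** *Let $d\le T$ and $f_t^\circ=\Phi'(\hat\eta_t)+\Phi''(\hat\eta_t)(\eta_t-\hat\eta_t)$. With probability at least $1-\delta$, the average $T^{-1}\sum_t\mathbb E_0|r_t-f_t^\circ|$ is at most the right side of (6).*

*Proof.* Define $\bar\ell_t(\theta)=\mathbb E_0\Phi(\theta^\top\phi)-\mathbb E_t\theta^\top\phi$ and $X_t(\theta)=\bar\ell_t(\theta)-\bar\ell_t(\theta_t)$. Write $\eta=\theta^\top\phi$. Since $\Phi'(\eta_t)=\Phi''(\eta_t)=r_t$,
$$X_t(\theta)=\mathbb E_0\,\mathrm{Br},\qquad \mathrm{Br}=\Phi(\eta)-\Phi(\eta_t)-\Phi'(\eta_t)(\eta-\eta_t).$$

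*Two pointwise inequalities.* Let $l=|\eta_t-\eta|\le2b$. For $s\in[0,l]$, let $\varphi(s)$ be the value of $\Phi''$ at distance $s$ from $\eta$ toward $\eta_t$. Then $\mathrm{Br}=\int_0^l s\varphi$, and $|\varphi'|\le\varphi$ almost everywhere. Hence
$$l^2r_t=\int_0^l(2s\varphi+s^2\varphi')\le(2+l)\,\mathrm{Br}.$$
Taylor's formula and integration by parts give
$$|r_t-\Phi'(\eta)-\Phi''(\eta)(\eta_t-\eta)|\le\int_0^l(l-s)\varphi=\mathrm{Br}-\int_0^ls(l-s)\varphi'\le(1+l)\,\mathrm{Br}.$$
Taking expectations,
$$\mathbb E_t(\eta-\eta_t)^2\le4bX_t(\theta),\qquad \mathbb E_0|r_t-f_t^\circ|\le3bX_t(\hat\theta_t).\tag{8}$$

*Calibration error.* On $[-b,b]$ we have $0\le\Phi'\le2Bb$. Also $\|\theta\|_2\le b\sqrt d$ and $\|\phi\|_2\le1$. Contraction and McDiarmid's inequality give, with probability at least $1-\delta/3$,
$$U:=\sup_\Theta|(\hat{\mathbb E}-\mathbb E_0)\Phi(\theta^\top\phi)|\le CBb^2\sqrt{(d+\iota)/n}.$$

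*One window.* Fix $L$ and $t>L$. Let $\bar{\mathbb E}$ be the average of $\mathbb E_{t-L},\dots,\mathbb E_{t-1}$, and set
$$\Sigma_t=\bar{\mathbb E}\phi\phi^\top,\qquad \psi_t=\frac1L\sum_{s=t-L}^{t-1}\phi(Z_s)-\bar{\mathbb E}\phi,\qquad v_t=\sum_{s=t-L+1}^{t}\|\mathcal D_s-\mathcal D_{s-1}\|_1.$$
Write $\Delta=\hat\theta_{t,L}-\theta_t$ and $X=X_t(\hat\theta_{t,L})$. Near-optimality of $\hat\theta_{t,L}$ and (8) give, respectively,
$$X\le2U+1/T+\Delta^\top\psi_t+2bv_t,\qquad \Delta^\top\Sigma_t\Delta\le4bX+4b^2v_t.$$
Define $K_t=\sup_{\Delta\in2\Theta}\{\Delta^\top\psi_t-\Delta^\top\Sigma_t\Delta/(8b)\}$. The two inequalities yield
$$X\le4U+2/T+2K_t+5bv_t.$$

Almost surely $\psi_t$ lies in the range of $\Sigma_t$, so $K_t\le2b\,\psi_t^\top\Sigma_t^\dagger\psi_t$, where $\dagger$ denotes the pseudoinverse. Independence gives $\mathbb E\psi_t\psi_t^\top\preceq\Sigma_t/L$. Hence $\mathbb EK_t\le2bd/L$.

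Changing one prompt changes at most $L$ of the $K_t$, each by at most $4b/L$. Moreover $\sum_tv_t\le LV_T$, and each of the first $L$ rounds contributes $X_t(0)=\mathbb E_t\eta_t\le b$. McDiarmid's inequality therefore gives, with probability at least $1-\delta/3$,
$$\sum_tX_t(\hat\theta_{t,L})\le4TU+Cb\Big(L(1+V_T)+\frac{dT}{L}+\sqrt{T\iota}\Big).$$
The number $\sqrt{dT/(1+V_T)}$ lies in $[2^{-1/2},T]$. We apply the last bound to an available window length within a factor $2$ of it. This choice is deterministic.

*Aggregation.* Comparing $\hat\theta_{t,L}$ with $0$ in its minimization shows that $0\le\hat{\mathbb E}\Phi(\hat\theta_{t,L}^\top\phi)\le2+b$. Thus every expert's loss is at most $4b$ in magnitude. By convexity and the exponential weights bound,
$$\sum_t\ell_t(\hat\theta_t)\le\sum_t\ell_t(\hat\theta_{t,L})+Cb\sqrt{T\iota}.$$
Replacing $\ell_t$ by $\bar\ell_t$ costs at most $2TU$, plus a martingale with increments bounded by $4b$. With probability at least $1-\delta/3$, that martingale is at most $Cb\sqrt{T\iota}$. Altogether,
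$$\frac1T\sum_tX_t(\hat\theta_t)\le6U+Cb\sqrt{\frac{d(1+V_T)+\iota}{T}}.$$
The second inequality of (8) finishes the proof. ∎

**Lemma 5.** *Let $\mathcal A$ be a $(G,\mathfrak R)$-learner for $f^\circ$, with $\mathcal A$, $f^\circ$ and $\lambda$ fixed. With probability at least $1-\delta$, the output of Fit$(\mathcal A,\lambda)$ satisfies, for every $o\in\mathcal T\cup\{\star\}$,*
$$\Big|\frac1n\sum_j\mathbb E_0\big[f^\circ(Z)\,(h-g_j)(Z,\pi_{j,o}(Z))\big]\Big|\le\frac{\mathfrak R}n+CG\sqrt{\frac{\log(M/\delta)}n}.$$

*Proof.* Put $H=CG\sqrt{n\log(M/\delta)}$. The functions $g_j,\pi_{j,o},F_j$ depend only on the examples before $j$. With probability at least $1-\delta$, simultaneously for all $o$,
$$\begin{aligned}
\Big|\sum_j\mathbb E_0\big[f^\circ(Z)(h-g_j)(Z,\pi_{j,o}(Z))\big]\Big|
&\le\Big|\sum_jf^\circ(Z'_j)\zeta_{j,o}\Big|+H\\
&\le\sum_jf_{j,o}(Z'_j)\zeta_{j,o}+\mathfrak R+H\\
&\le\sum_j\langle F_j(Z'_j),\,e_j-g_j(Z'_j,\cdot)\rangle+\mathfrak R+2H\\
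&\le\mathbb E_0\sum_j\langle F_j(Z),\,(h-g_j)(Z,\cdot)\rangle+\mathfrak R+3H.
\end{aligned}$$
The first and last steps use Azuma's inequality and a union bound. The second uses the learner's guarantee. The third uses exponential weights over the copies.

For every $z$, the final sum is the regret of step 1 of Fit against the mixture $h(z,\cdot)$ of vectors in $\mathcal E$. The gains lie in $[-G,G]$, so this sum is at most $H$. ∎

**Lemma 6.** *Suppose $\mathcal A_t$ is a $(G,\mathfrak R)$-learner for $f_t^\circ$, and both depend on the data only through the first calibration half and $Z_1,\dots,Z_{t-1}$. Under Assumptions 1 and 3, with probability at least $1-\delta$,*
$$\max\{\mathrm{Gap},\mathrm{Short}\}\le C\Big(\frac1T\sum_t\mathbb E_0|r_t-f_t^\circ|+\frac{\mathfrak R}n+G\sqrt{\frac\iota n}+\sqrt{\frac\iota T}\Big).$$

*Proof.* Comparing (3) with $\tau=\infty$ gives $\bar\lambda_t\hat e_t\le1$. So $\lambda_t$ cannot increase when it is at least $1/\alpha$. Hence
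$$\lambda_t\le1/\alpha+1/\sqrt T\tag{9}$$
for all $t$, and $\bar\lambda_t$ takes at most $\sqrt T/\alpha+3$ values.

The second calibration half is independent of the first half and of the test prompts. Condition on the latter two, and apply Lemma 5 with a union bound over all rounds and all possible values of $\bar\lambda_t$. With probability at least $1-\delta/2$, the output used in each round $t$ satisfies, for every $o$,
$$\Big|\frac1n\sum_j\mathbb E_t(h-g_j)(Z,\pi_{j,o}(Z))\Big|\le\beta_t:=\mathbb E_0|r_t-f_t^\circ|+\frac{\mathfrak R}n+CG\sqrt{\frac\iota n}.\tag{10}$$

Let $\mathbb E^t$ condition on the calibration set and all rounds before $t$. Taking $o=\star$ in (10) gives $|\mathbb E^t\mathrm{err}_t-\mathbb E^t\hat e_t|\le\beta_t$.

Apply Azuma's inequality to the four bounded sequences $\mathrm{err}_t$, $\hat e_t$, $\mathrm{ret}_t$ and $\bar\lambda_t\hat e_t$. With probability at least $1-\delta/2$, the sum of each over any interval is within $C\sqrt{T\iota}$ of the sum of its conditional means. We work on both events.

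*Bounding Gap.* By (5), $\sum_t(\hat e_t-\alpha)=\sqrt T\lambda_{T+1}$, which is at most $C\sqrt T$ by (9).

If $\lambda_{T+1}<0$, let $s$ be the last index with $\lambda_s\ge0$. For $s<t\le T$, the penalty is zero and all claims are released. Assumption 3 then gives $\mathbb E^t\hat e_t\ge\alpha-\beta_t$. Summing (5) from $s$ yields
$$\sqrt T\lambda_{T+1}\ge-1-\sum_t\beta_t-C\sqrt{T\iota}.$$
Passing from $\hat e_t$ to $\mathrm{err}_t$ gives $T\cdot\mathrm{Gap}\le2\sum_t\beta_t+C\sqrt{T\iota}$.

*Bounding Short.* Compare (3) pointwise with the oracle's random threshold, and use (10) for $o\in\mathcal T$. This gives
$$\mathrm{ret}_t^*-\mathbb E^t\mathrm{ret}_t\le\bar\lambda_t(\alpha-\mathbb E^t\hat e_t)+\bar\lambda_t\beta_t.$$
From (5),
$$(\lambda_{t+1}^+)^2\le(\lambda_t^+)^2+2\lambda_t^+(\hat e_t-\alpha)/\sqrt T+1/T.$$
Summing shows that $\sum_t\lambda_t^+(\alpha-\hat e_t)\le\sqrt T/2$. Replacing $\lambda_t^+$ by $\bar\lambda_t$ adds at most $\sqrt T$. Since $\bar\lambda_t\le1/\alpha+2$, we obtain $T\cdot\mathrm{Short}\le C\sum_t\beta_t+C\sqrt{T\iota}$. ∎

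**Completing the proof.** If $d>T$, the bound (6) is trivial. Otherwise take $f_t^\circ$ from Lemma 4. The class (4) contains $\pm f_t^\circ$ and is bounded by $G=4Bb$.

The gradient in $c_0$ has magnitude at most $2Bb$. The gradient in $\Delta$ has Euclidean norm at most $B$, and $2\Theta$ has diameter at most $4b\sqrt d$. So $\mathcal A_t$ is a $(G,\mathfrak R)$-learner with $\mathfrak R\le CBb\sqrt{dn}$. Lemmas 4 and 6, each applied with $\delta/2$, give (6).

Step 1 solves $O(\log(2T))$ convex programs per round over a ball or a cube. Their Lipschitz constants, diameters and inverse accuracies are polynomial, so projected gradient descent is efficient. Fit and Step 3 also take polynomial time. ∎

### B.5 Proof of Proposition 1

We omit Step 1 and apply Lemma 6 with different learners.

(i) Take an $n^{-1/2}$-net of $\Theta$ in the $\ell_p$ norm, of size at most $(3b\sqrt n)^d$. Run exponential weights over the functions $\pm\min\{\exp(\theta^\top\phi),B\}$ with $\theta$ in the net. Some such function $f_t^\circ$ satisfies $|r_t-f_t^\circ|\le B/\sqrt n$. Here $G=B$ and $\mathfrak R\le CB\sqrt{nd\log(3bn)}$.

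(ii) The kernel $\exp(\phi(z)^\top\phi(z'))$ has diagonal at most $\exp(1)$. In its reproducing kernel Hilbert space, $r_t$ has norm at most $e^{b^2/2}$. Run projected online gradient ascent on the ball of that radius, representing iterates by kernel expansions. This takes polynomial time, and we may take $f_t^\circ=r_t$, $G\le Ce^{b^2/2}$ and $\mathfrak R\le CG\sqrt n$. ∎

## C Limitations and Future Work

Theorem 1 is conditional on sparse LPN and concerns growing dimension. Its constant $b_0$ depends on $\gamma$ and $c$. It does not refute CoFact's stated theorem, whose hidden constant is superpolynomial on our instances. By Proposition 1(ii), no such drift lower bound holds when the Euclidean product $SR$ is fixed.

When $\varepsilon$ is small, the unfiltered hallucination rate of our instances exceeds $\alpha$ by only $O(\varepsilon)$. We do not know whether a constant margin permits a better exponent for Gap alone. We also do not claim that the calibration term in (6), or its powers of $b$ and $B$, are optimal. Finally, our filter uses randomized, prompt-dependent thresholds and has not been evaluated empirically.
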